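# One-Step Convergence of the Corridor Learning Rate Beyond Corridors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Corridor Learning Rate (CLR), a special case of the Polyak step size, is designed to reach zero loss in a single step on a corridor. We ask which other losses it minimizes in one step from every initial point. We answer this for all continuous losses that are $C^2$ away from their minima and whose minima contain no hypersurface. The one-step losses are exactly the lower envelopes of cones, and the cones can be chosen so that the average of any two lies above a third. Their slopes may vary, and there are explicit one-step losses that contain no corridor at all. The shape of the set of minima decides whether this can happen. If it is a manifold without boundary or a real-analytic set, a one-step loss must be a multiple of the distance to an affine subspace. A compact arc with curvature $\kappa$ is the set of minima of a one-step loss if and only if the Dirichlet operator $-d^2/ds^2-\kappa^2/4$ on the arc is positive definite.

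## 1 Introduction

Dherin and Rosca [9] call a region of a loss surface a *corridor* if the gradient flow crosses it along straight lines at constant speed. They show that this is equivalent to $Hg=0$, where $g$ and $H$ are the gradient and Hessian of the loss $E$. Along such a line the loss is affine, so the learning rate $h=E/\|g\|^2$ reaches zero loss at once, provided the corridor extends that far. They name this rate the CLR and observe that it is Polyak's step size [18] with optimal value zero.

Much is known about the convergence rates and failure modes of the Polyak step size [13, 14, 15, 17]. Convergence in exactly one step has been characterized for several methods with exact line search on quadratics [19]. To our knowledge, the converse of the derivation of the CLR has not been considered: *if the CLR always converges in one step, must the loss be a corridor, and if not, what must it be?*

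Our main contribution is to answer this question when the minima contain no hypersurface. This is the expected situation for a model that interpolates two or more data points. The loss need not be a corridor (Example 2.3), but it must be a lower envelope of cones that form a convexlike family (Theorem 2.11). We assume no convexity or growth condition on the loss and no smoothness of its set of minima. We then show that the loss is a corridor whenever its minima form a topological manifold without boundary or an analytic set (Theorem 3.1). Finally, we determine exactly which arcs can be sets of minima (Theorem 4.1).

The closest earlier results come from geometry. By the Bunt–Motzkin theorem [4, 16], a closed set is convex if its distance function is differentiable outside it. Caffarelli and Crandall [5] classify solutions of $\|g\|=1$ with a small singular set. Both results concern functions of constant slope, that is, corridors. Chuaqui, Duren and Osgood [7] use distances with a variable weight to fiber $\mathbb R^3$ by circles over certain minimal disks (see Section 4.1). In our setting no distance function or weight is given. The main work is to recover both from one-step convergence alone.

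## 2 One-step losses

In this section we define one-step losses, give examples, and characterize them. Throughout, $n\ge2$, and a *loss* is a continuous function $E:\mathbb R^n\to[0,\infty)$ that is $C^2$ on $\Omega=\{E>0\}$. We write $Z=\{E=0\}$. Where $g\neq0$, the CLR update is

$$P(\theta)=\theta-\frac{E(\theta)}{\|g(\theta)\|^2}\,g(\theta).$$

**Definition 2.1.** A loss is **one-step** if $g(\theta)\ne0$ and $P(\theta)\in Z$ for all $\theta\in\Omega$. The set $Z$ is **thin** if it contains no $C^1$ hypersurface, however small. A **cone** is a function $C(x)=c\|x-z\|$ with *apex* $z\in\mathbb R^n$ and *slope* $c>0$. A family of cones is **convexlike** if for any two members $C_0,C_1$ there is a member $C\le\frac12(C_0+C_1)$.

The last term is borrowed from Fan [11]. Note that $\Omega$ is dense when $Z$ is thin. Our main theorem says that, for thin $Z$, the one-step losses are the lower envelopes of convexlike families. We begin with three examples.

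### 2.1 Examples of one-step losses

**Example 2.2.** (Distance to a subspace.) Let $L$ be a proper affine subspace and $E=c\operatorname{dist}(\cdot,L)$. Then $\Omega$ is a corridor and $P$ is the orthogonal projection onto $L$. The loss is the lower envelope of the cones of slope $c$ with apex in $L$.

**Example 2.3.** (Confocal ellipsoids.) Let $1\le k\le n-2$, let $a_1,\dots,a_k>0$, and put $a_i=0$ for $i>k$. Let $Z$ be the flat ellipsoid given by $\sum_{i\le k}\theta_i^2/a_i^2\le1$ and $\theta_i=0$ for $i>k$. Set $E=0$ on $Z$, and elsewhere let $E(\theta)$ be the positive root of

$$\sum_{i=1}^n\frac{\theta_i^2}{a_i^2+E^2}=1.$$

This loss is continuous, and it is analytic on $\Omega$. With $w_i=\theta_i/(a_i^2+E^2)$, implicit differentiation gives $g=w/(E\|w\|^2)$. Hence $P(\theta)=\theta-E^2w$ has coordinates $a_i^2w_i$. They vanish for $i>k$, and

$$\sum_{i\le k}\frac{P_i(\theta)^2}{a_i^2}=1-E^2\|w\|^2=1-\frac1{\|g\|^2}<1.$$

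So $E$ is one-step. The same formula shows that $\|g\|$ is not constant. It is analytic on the connected set $\Omega$, and $Hg=\frac12\nabla\|g\|^2$, so *no open subset of $\Omega$ is a corridor*.

**Example 2.4.** (Hyperplane counter-example.) The loss $E(\theta)=\max(\theta_1,-2\theta_1)$ is one-step. The only cone tangent to it at the basis vector $e_1$ is $\|x\|$, which is smaller than $E$ at $-e_1$. So $E$ is not a lower envelope of cones, and thinness cannot be dropped from our theorem.

### 2.2 Characterizing one-step losses: envelopes of cones

Let $\iota(x)=x/\|x\|^2$ be the inversion. Its derivative is $R_x/\|x\|^2$, where $R_x=I-2xx^T/\|x\|^2$ is a reflection. With $p=g/E=\nabla\log E$, the update reads $P(\theta)=\theta-\iota(p(\theta))$. We also use the symmetric matrix

$$S=\frac{\|g\|^2I-gg^T-EH}{E^2}.$$

Since $Sg=-Hg/E$, corridors are the regions where $g\in\ker S$.

**Lemma 2.5.** *Let $\theta\in\Omega$ and $g(\theta)\neq0$. Exactly one cone has the same value and gradient as $E$ at $\theta$, namely the **tangent cone** $C_\theta(x)=\|g(\theta)\|\,\|x-P(\theta)\|$. Moreover,*

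$$DP=\frac{R_pS}{\|p\|^2},\qquad d\log\|g\|=\langle p,dP\rangle.\tag{1}$$

*Proof.* A cone with apex $z$ has logarithmic gradient $\iota(\theta-z)$ at $\theta$. This equals $p$ exactly when $z=P(\theta)$, and matching values then gives the slope $E\|p\|=\|g\|$.

From $Dp=H/E-pp^T$ we get $S=\|p\|^2R_p-Dp$. Together with $DP=I-R_pDp/\|p\|^2$, this gives the first identity. Since $R_pp=-p$, we also have $\langle p,dP\rangle=\langle p,d\theta\rangle+\langle p,dp\rangle/\|p\|^2=d\log(E\|p\|)$. ∎

*From here through Proposition 2.10, $E$ is one-step and $Z$ is thin.* Then $\operatorname{rank}DP\le n-2$ on $\Omega$, since otherwise $P$ would embed a small $(n-1)$-disk in $Z$.

The next lemma shows that tangent cones touch the loss along circular arcs. It adapts the classical argument of Chern–Lashof [6] and Hartman–Nirenberg [12] for the rulings of developable hypersurfaces.

**Lemma 2.6.** *Let $V\subset\Omega$ be open, and let $\theta_0$ maximize the rank of $DP$ on $V$. Let $\nu\neq0$ be orthogonal to the range of $DP(\theta_0)$, and suppose that $p_t=p(\theta_0)+t\nu$ is nonzero for all $t\ge0$. Put $\theta_t=P(\theta_0)+\iota(p_t)$.*

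*(a) Suppose that $0<b<\infty$ and $\theta_t\in V$ for $0\le t<b$. Then for all $t\in[0,b]$ we have $\theta_t\in\Omega$ and $C_{\theta_t}=C_{\theta_0}$, and $S(\theta_t)$ has as many negative eigenvalues as $S(\theta_0)$.*

*(b) If $\theta_t\in V$ for all $t\ge0$, then $S(\theta_0)\succeq0$.*

*Proof.* Let $k$ be the maximal rank, and let $W\subset V$ be the open set where it is attained. Call the connected components of the level sets of $P|_W$ *leaves*. They are closed in $W$.

By the constant rank theorem, $W$ has local $C^1$ coordinates $(\sigma,\sigma')\in\mathbb R^k\times\mathbb R^{n-k}$ in which $P=z(\sigma)$ for an embedding $z$. By (1), $\|g\|$ does not depend on $\sigma'$. Hence neither does $\langle p,\partial_iz\rangle=\partial_{\sigma_i}\log\|g\|$. So three things are constant on each leaf: the tangent cone, the range $T$ of $DP$, and the component of $p$ in $T$. On a leaf, $p=\iota(\theta-z)$ is an embedding. Comparing dimensions, it identifies the leaf with an open subset of the affine space $p+T^\perp$.

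Consequently, an arc $t\mapsto P(\theta)+\iota(p(\theta)+t\nu')$ with $\theta\in W$ and $\nu'\in T^\perp$ stays in the leaf of $\theta$ for as long as it stays in $W$.

We now vary our arc. Take a chart centered at $\theta_0$ and a small $\tau>0$. Let $\theta^0(\sigma)$ and $\theta^\tau(\sigma)$ be the coordinate slices $\sigma'=\text{const}$ through $\theta_0$ and $\theta_\tau$. Define

$$\nu(\sigma)=\frac{p(\theta^\tau(\sigma))-p(\theta^0(\sigma))}{\tau},\qquad \Theta_t(\sigma)=z(\sigma)+\iota\big(p(\theta^0(\sigma))+t\nu(\sigma)\big).$$

The field $\nu(\sigma)$ is $C^1$ and is orthogonal to the range of $Dz(\sigma)$. Also $\nu(0)=\nu$ and $\Theta_t(0)=\theta_t$.

Let $b'\in(0,b]$ be maximal such that $\theta_t\in W$ for $t<b'$. For each such $t$ and all sufficiently small $\sigma$, the arc $\Theta_{[0,t]}(\sigma)$ lies in $W$, so $P(\Theta_t(\sigma))=z(\sigma)$. Differentiating,

$$DP(\theta_t)\,D\Theta_t(0)=Dz(0).\tag{2}$$

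Since $E(\theta_t)=\|g(\theta_0)\|/\|p_t\|$ for $t<b'$, the point $\theta_{b'}$ lies in $\Omega$. By continuity, (2) and the equality of tangent cones hold at $t=b'$ too. The rank of $DP(\theta_{b'})$ is at least $k$ by (2), and at most $k$ by semicontinuity. If $b'<b$, this puts $\theta_{b'}$ in $W$, contradicting maximality. Hence $b'=b$.

For $t\in[0,b]$, equation (2) shows that the range of $D\Theta_t(0)$ is a complement of $\ker DP(\theta_t)=\ker S(\theta_t)$. So the form

$$Q_t(\eta)=\big\langle S(\theta_t)D\Theta_t(0)\eta,\;D\Theta_t(0)\eta\big\rangle$$

on $\mathbb R^k$ is nondegenerate and has as many negative eigenvalues as $S(\theta_t)$. By continuity this number is constant, which proves (a).

For (b), put $\zeta=Dz(0)\eta$, which is orthogonal to $\nu$. We have $D\Theta_t(0)\eta=\zeta+R_{p_t}\pi_t/\|p_t\|^2$ for a vector $\pi_t$ that is affine in $t$. By (1) and (2), $S(\theta_t)D\Theta_t(0)\eta=\|p_t\|^2R_{p_t}\zeta$. Therefore

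$$Q_t(\eta)=\|p_t\|^2\|\zeta\|^2-2\langle p_0,\zeta\rangle^2+\langle\zeta,\pi_t\rangle=t^2\|\nu\|^2\|\zeta\|^2+O(t)\|\eta\|^2.$$

Since $Dz(0)$ is injective, $Q_t$ is positive definite for large $t$. Now (b) follows from (a). ∎

The admissible vectors $\nu$ fill a space of dimension at least two, apart from at most one ray. We use this freedom in the next two lemmas.

**Lemma 2.7.** *We have $S\succeq0$ on $\Omega$.*

*Proof.* Let $V$ be the open set where $S$ has a negative eigenvalue. If it is nonempty, choose $\theta_0$ and $\nu$ as in Lemma 2.6. By (a) the arc cannot have a first exit time from $V$. Then (b) gives $S(\theta_0)\succeq0$, a contradiction. ∎

**Lemma 2.8.** *Let $\theta\in\Omega$, $q\in\mathbb R^n$ and $\lambda>\|p(\theta)\|$. There is $\theta'\in\Omega$ with*

$$C_{\theta'}=C_\theta,\qquad\|p(\theta')\|=\lambda,\qquad\langle q,p(\theta')\rangle\ge\langle q,p(\theta)\rangle.$$

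*Proof.* Fix $q$ and $\lambda$, and call a point $\theta\in\Omega$ *good* if such a $\theta'$ exists. Then $\|\theta'-P(\theta)\|=1/\lambda$ and $E(\theta')=\|g(\theta)\|/\lambda$. So if good points converge in $\Omega$, their partners $\theta'$ have a subsequence converging in $\Omega$, and the limit is good. Thus the set $V$ of points that satisfy $\|p\|<\lambda$ and are not good is open.

Suppose $V\neq\emptyset$, and choose $\theta_0,\nu$ as in Lemma 2.6 with $\langle q,\nu\rangle\ge0$. Since $\|p_t\|\to\infty$, part (a) shows that the arc leaves $V$ at a first time $b$, with $\theta_b\in\Omega$, $C_{\theta_b}=C_{\theta_0}$ and $p(\theta_b)=p_b$. If $\|p_b\|<\lambda$, then $\theta_b$ is good because it is not in $V$. If $\|p_b\|=\lambda$, it is its own partner. As $\langle q,p_b\rangle\ge\langle q,p_0\rangle$, the point $\theta_0$ is then good too, a contradiction. ∎

We now pass from the infinitesimal inequality $S\succeq0$ to a global one.

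**Proposition 2.9.** *Every tangent cone lies above the loss: $C_\theta(y)\ge E(y)$ for all $\theta\in\Omega$ and $y\in\mathbb R^n$.*

*Proof.* We may assume $y\in\Omega$. Let $d=\operatorname{dist}(y,Z)$, $0<\delta<d/3$ and $\varepsilon>0$. Write $r=\|\theta-y\|$, and consider

$$J(\theta)=C_\theta(y)+\varepsilon\,\frac{r-\delta}{E(\theta)}\qquad\text{on}\qquad A=\{\theta\in\Omega:r\ge3\delta\}.$$

*Step 1: $J$ has no critical point.* Put $z=P(\theta)$ and $v=p-\iota(\theta-y)$. Since $p=\iota(\theta-z)$,

$$\|v\|=\frac{\|y-z\|}{r\|\theta-z\|},\qquad R_p\big(p-\iota(y-z)\big)=-\frac{r^2}{\|y-z\|^2}\,v.$$

The first formula is the usual one for distances under inversion. In the second, with $a=\theta-z$ and $b=y-z$, both sides equal $\big((2\langle a,b\rangle-\|b\|^2)a-\|a\|^2b\big)/(\|a\|^2\|b\|^2)$.

Differentiate with respect to $\theta$ in the direction $v$. By (1) and Lemma 2.7,

$$\partial_v\log C_\theta(y)=\langle p-\iota(y-z),DP\,v\rangle=-\frac{r^2\langle v,Sv\rangle}{\|p\|^2\|y-z\|^2}\le0.$$

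The second term of $J$ has logarithmic gradient $-v+\frac{\delta}{r-\delta}\,\iota(\theta-y)$. Its inner product with $v$ is negative, because

$$r\|v\|\ge\frac d{r+d}>\frac{3\delta}{r+3\delta}\ge\frac\delta{r-\delta}.$$

Hence $\partial_vJ<0$.

*Step 2: $J$ attains its infimum.* Take a minimizing sequence with $J(\theta_j)\le M$. Then $E(\theta_j)\ge\varepsilon(r_j-\delta)/M$, so any bounded subsequence has a limit point in $A$. Suppose instead that $r_j\to\infty$.

Let $c_j$ and $z_j$ be the slope and apex of $C_{\theta_j}$. From $c_j\|y-z_j\|\le M$ we get $c_j\le M/d$ and $|E(\theta_j)-c_jr_j|\le M$. It follows that $\liminf c_j\ge\varepsilon/M$, so the $z_j$ are bounded. Along a subsequence, $c_j\to c>0$, $z_j\to z$ and $p(\theta_j)\to0$. Thus

$$\inf J=c\|y-z\|+\varepsilon/c.$$

Fix $\varrho>0$ and apply Lemma 2.8 to $\theta_j$, for large $j$, with $q=y-z$ and $\lambda=1/\varrho$. A subsequence of the resulting points converges to some $\theta'\in\Omega$ with

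$$C_{\theta'}=c\|\cdot-z\|,\qquad\|\theta'-z\|=\varrho,\qquad\langle\theta'-z,y-z\rangle\ge0.$$

So $\varrho-\|y-z\|\le\|\theta'-y\|\le(\varrho^2+\|y-z\|^2)^{1/2}$. For large $\varrho$ we therefore have $\theta'\in A$ and $\|\theta'-y\|-\delta<\varrho$. Since $E(\theta')=c\varrho$, this gives $J(\theta')<\inf J$, a contradiction.

*Step 3.* By Steps 1 and 2, the minimum of $J$ lies on the sphere $r=3\delta$. Hence

$$J(\theta)\ge\min_{\|x-y\|=3\delta}C_x(y)\qquad\text{for all }\theta\in A.$$

Letting $\varepsilon\to0$ and then $\delta\to0$ gives $C_\theta(y)\ge C_y(y)=E(y)$. ∎

Let $\mathcal C$ be the family of all cones $C\ge E$. Their apexes lie in $Z$, and Proposition 2.9 says that $E$ is the pointwise minimum of $\mathcal C$ on $\Omega$. In particular, two tangent cones with the same apex are equal.

Extend $P$ by the identity on $Z$. *This makes $P$ a continuous retraction of $\mathbb R^n$ onto $Z$.* Indeed, for fixed $y\in\Omega$ and all $\theta\in\Omega$,

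$$0<E(y)\le C_\theta(y)\le E(\theta)\Big(1+\frac{\|y-\theta\|}{\|\theta-P(\theta)\|}\Big),$$

which forces $\|\theta-P(\theta)\|\to0$ as $\theta$ tends to a point of $Z$.

The next proof applies a fixed point theorem to this retraction, a device familiar from the theory of Chebyshev sets [20].

**Proposition 2.10.** *The family $\mathcal C$ is convexlike.*

*Proof.* Let $o\in\Omega$ and $\rho>0$. The map $\theta\mapsto o-\rho^2\iota(P(\theta)-o)$ is continuous and bounded on $\mathbb R^n$, so by Brouwer's theorem it has a fixed point $\theta$. The points $\theta$ and $m=P(\theta)$ lie on opposite sides of $o$. In particular they differ, so $\theta\in\Omega$.

Put $N(x)=\|x-o\|^2+\rho^2$ and $\mu=\|m-o\|$. Direct expansion gives

$$\mu\|\theta-m\|=N(m),\qquad\rho^2\|x-m\|^2+\mu^2\|x-\theta\|^2=N(x)N(m).$$

Suppose a member of $\mathcal C$ has apex $x$ and slope $c$. Then $E(\theta)\le c\|x-\theta\|$, and the AM–GM inequality yields

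$$C_\theta(x)=E(\theta)\frac{\|x-m\|}{\|\theta-m\|}\le c\,\frac{\|x-\theta\|\,\|x-m\|}{\|\theta-m\|}\le c\,\frac{N(x)}{2\rho}.\tag{3}$$

Now take members $C_i=c_i\|\cdot-z_i\|$ for $i=0,1$. If $z_0=z_1$, their average is itself a member. So assume $\ell=\|z_0-z_1\|>0$, and set

$$o_*=\frac{c_0^2z_0+c_1^2z_1}{c_0^2+c_1^2},\qquad\rho=\frac{c_0c_1\ell}{c_0^2+c_1^2}.$$

For $o=o_*$, the right side of (3) equals $c_1\ell/2$ when $(x,c)=(z_0,c_0)$, and $c_0\ell/2$ when $(x,c)=(z_1,c_1)$.

Choose $o_j\in\Omega$ tending to $o_*$, with fixed points $\theta_j$ and apexes $m_j=P(\theta_j)$. The slope of $C_{\theta_j}$ is at most $(C_{\theta_j}(z_0)+C_{\theta_j}(z_1))/\ell$, which is bounded by (3). The apexes are bounded too: if $m_j\to\infty$ along a subsequence, then $\theta_j\to o_*$, and so $m_j\to P(o_*)$. Hence a subsequence of these cones converges to a function $C=c\|\cdot-m\|\ge E$. We have $c>0$ because $E\not\equiv0$, and by (3),

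$$C(z_0)\le c_1\ell/2,\qquad C(z_1)\le c_0\ell/2.$$

Ptolemy's inequality states that $\ell\|x-m\|\le\|x-z_0\|\,\|m-z_1\|+\|x-z_1\|\,\|m-z_0\|$ for all $x$. Multiplying by $c/\ell$ gives $C\le\frac12(C_0+C_1)$. ∎

We can now state the characterization.

**Theorem 2.11.** *Let $E$ be a loss with thin $Z$. The following are equivalent.*

1. *$E$ is one-step.*
2. *On $\Omega$, $E$ is the pointwise minimum of a family of cones.*
3. *On $\Omega$, $E$ is the pointwise minimum of a convexlike family of cones.*

*In this case the CLR sends $\theta$ to the apex of the cone that is lowest at $\theta$, and $Z$ is a retract of $\mathbb R^n$.*

*Proof.* Propositions 2.9 and 2.10 show that 1 implies 3, and 3 trivially implies 2. Assume 2, and let $C$ attain the minimum at $\theta\in\Omega$. Then $C-E$ has a local minimum at $\theta$, so $g(\theta)=\nabla C(\theta)\ne0$. By Lemma 2.5, the apex of $C$ is $P(\theta)$. It lies in $Z$, because $C\ge E>0$ on $\Omega$. ∎

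For cones of a common slope, a family is convexlike exactly when its set of apexes is closed under midpoints. Condition 3 is therefore a variable-slope form of the conclusion of the Bunt–Motzkin theorem.

## 3 Minima without boundary force a corridor

In Example 2.3 the set of minima has an edge. We now show that non-corridor examples disappear when there is no edge.

**Theorem 3.1.** *Let $E$ be a one-step loss with thin $Z$. Suppose that $Z$ is either*

*(a) a topological manifold without boundary, or*

*(b) the zero set of a real-analytic function on $\mathbb R^n$.*

*Then $Z$ is an affine subspace and $E=c\operatorname{dist}(\cdot,Z)$ for some $c>0$. In particular, $\Omega$ is a corridor.*

*Proof.* The set $Z$ is connected, being a retract of $\mathbb R^n$, and its dimension $k$ is less than $n$. In case (a), call every point of $Z$ *regular*. In case (b), call $z$ regular if $Z$ is a $k$-dimensional analytic submanifold near $z$. The remaining points then form a semianalytic set of dimension less than $k$.

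In both cases $Z$ has a mod 2 fundamental class, that is, a class in the degree $k$ Borel–Moore homology that restricts to the local generator at each regular point. This is standard in case (a), and it is the theorem of Borel and Haefliger [3] in case (b). Dually, with $\mathbb Z/2$ coefficients, the map $H^k(Z,Z\setminus\{z\})\to H^k_c(Z)$ into compactly supported cohomology is nonzero for each regular $z$.

*Step 1: regular points have minimal slope.* Let $z$ be regular and put $F=P^{-1}(z)$. If $F$ were compact, then, since $P$ is a retraction, the map above would factor as

$$H^k(Z,Z\setminus\{z\})\xrightarrow{P^*}H^k(\mathbb R^n,\mathbb R^n\setminus F)\to H_c^k(\mathbb R^n)\to H^k_c(Z).$$

This is impossible because $H^k_c(\mathbb R^n)=0$.

So there are points $\theta_j\to\infty$ in $\Omega$ with $P(\theta_j)=z$. They share a tangent cone $c\|\cdot-z\|$, and $c\|\theta_j-z\|\le C(\theta_j)$ for every $C\in\mathcal C$. Letting $j\to\infty$ shows that $c$ is the smallest slope in $\mathcal C$. In particular, it does not depend on $z$.

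*Step 2: the apexes of minimal slope form an affine subspace.* Let $K\subset Z$ be the closed set of apexes of members of $\mathcal C$ with slope $c$. A member below the average of two such cones has slope at most $c$, hence equal to $c$, and its apex is then the midpoint of theirs. So $K$ is convex by Proposition 2.10.

By Step 1, $K$ coincides with $Z$ near each regular point, so its affine hull $L$ has dimension $k$. By invariance of domain, $Z$ coincides with $L$ near each regular point. In case (a), $Z=K$ is thus open and closed in $L$, so $Z=L$. In case (b), the analytic function vanishes on an open part of $L$, so $L\subset Z$. In either case the regular points form an open dense subset of $L$.

*Step 3: the loss is a distance.* Let $\theta\in\Omega$ have a regular point $z$ as its orthogonal projection onto $L$, and put $C_0=c\|\cdot-z\|\in\mathcal C$. Suppose some $C_1\in\mathcal C$ satisfies $C_1(\theta)<C_0(\theta)$. Choose members $C_{j+1}\le\frac12(C_0+C_j)$ inductively. Then $C_j(\theta)<C_0(\theta)$ for all $j\ge1$, and $C_j(z)\to0$.

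All slopes are at least $c$, so the apexes of the $C_j$ tend to $z$ and eventually lie in $L$. But then $C_j(\theta)\ge c\operatorname{dist}(\theta,L)=C_0(\theta)$, a contradiction. Thus $E=c\operatorname{dist}(\cdot,L)$ on a dense set, and hence everywhere. ∎

The Polyak step size is often used with a constant multiplier [13, 15]. The theorem covers this case too.

**Corollary 3.2.** *Let $E\ge0$ be real-analytic on $\mathbb R^n$ with $\dim Z\le n-2$, and let $\beta>0$. Suppose that the learning rate $\beta E/\|g\|^2$ is defined on $\Omega$ and reaches zero loss in one step from every point of $\Omega$. Then $Z$ is an affine subspace and $E=c\operatorname{dist}(\cdot,Z)^\beta$.*

*Proof.* The update is $\theta-\beta\iota(p)=\theta-\iota(p/\beta)$, which is the CLR update of the loss $E^{1/\beta}$. Apply Theorem 3.1(b). ∎

The corollary applies, for instance, to the squared loss of a network with analytic activations whose interpolating parameters have codimension at least two.

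## 4 Curved valleys of minima

The minima in Example 2.3 form a convex set, as the Bunt–Motzkin theorem would require of a distance function. With variable slopes the minima can also bend, and for arcs we can say exactly how much.

**Theorem 4.1.** *Let $n\ge3$, and let $\gamma:[0,\ell]\to\mathbb R^n$ be a smooth embedded arc with unit speed and curvature $\kappa=\|\gamma''\|$. There is a one-step loss with $Z=\gamma([0,\ell])$ if and only if*

$$\int_0^\ell f'^2\,ds>\frac14\int_0^\ell\kappa^2f^2\,ds\tag{4}$$

*for every nonzero $C^1$ function $f$ with $f(0)=f(\ell)=0$. The loss can then be chosen smooth on $\Omega$.*

*Proof.* Let $f_0$ and $f_1$ solve $f''+\kappa^2f/4=0$ with $f_0(0)=f_1(\ell)=0$ and $f_0'(0)=-f_1'(\ell)=1$. By Sturm theory, (4) is equivalent to $f_0>0$ on $(0,\ell]$, and also to $f_1>0$ on $[0,\ell)$.

*Sufficiency.* Assume (4), and put $u=\sqrt{f_0f_1}$. The Wronskian of $f_0$ and $f_1$ is nonzero, so on $(0,\ell)$,

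$$\frac{u''}u+\frac{\kappa^2}4=-\frac14\Big(\frac{f_0'}{f_0}-\frac{f_1'}{f_1}\Big)^2<0.$$

Define

$$E(\theta)=\inf_{0<s<\ell}\frac{\|\theta-\gamma(s)\|}{u(s)}.$$

Since $u$ is comparable to $\sqrt{s(\ell-s)}$, this function vanishes on the whole arc, including its endpoints. It is nonnegative and upper semicontinuous, so it is continuous at each point of the arc.

For $\theta$ off the arc, the function $\Psi(s)=\log\|\theta-\gamma(s)\|-\log u(s)$ tends to $+\infty$ at both ends. Put $p=\iota(\theta-\gamma(s))$ and $\xi=\langle p,\gamma'\rangle$, so that $\Psi'=-\xi-u'/u$. At a critical point,

$$\Psi''=\|p\|^2-\xi^2-\langle p,\gamma''\rangle-\frac{u''}u=\Big\|p-\xi\gamma'-\frac{\gamma''}2\Big\|^2-\Big(\frac{u''}u+\frac{\kappa^2}4\Big)>0.$$

So $\Psi$ has a single critical point, which is a nondegenerate minimum. Hence $E$ is positive off the arc, and it is smooth there by the implicit function theorem. It is one-step by Theorem 2.11.

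*Necessity.* Let $E$ be one-step with this set of minima. Since $n\ge3$, $Z$ is thin and $\Omega$ is connected. The set $\mathcal I=\{s:\gamma(s)\in P(\Omega)\}$ is an interval. It contains $(0,\ell)$, because $P$ is a continuous retraction and $\Omega$ is dense.

For $s\in\mathcal I$, let $1/u(s)$ be the slope of the tangent cone with apex $\gamma(s)$. Every compact subinterval of $\mathcal I$ is covered by the image of a compact path in $\Omega$, along which $\|g\|$ is continuous. So $u$ is positive and continuous on $\mathcal I$.

We claim that for each $s\in(0,\ell)$ there is $\xi\in\mathbb R$ such that

$$u(s')^2\le u(s)^2\big(1-2\langle p,w\rangle+\|p\|^2\|w\|^2\big),\qquad w=\gamma(s')-\gamma(s),\tag{5}$$

for all $s'\in\mathcal I$ and all $p$ in the hyperplane $\langle p,\gamma'(s)\rangle=\xi$.

If the point $\theta=\gamma(s)+\iota(p)$ satisfies $P(\theta)=\gamma(s)$, then (5) is the inequality $E(\theta)\le\|\theta-\gamma(s')\|/u(s')$ from Proposition 2.9. Suppose first that $DP$ has rank one, the largest possible, at some preimage of $\gamma(s)$. Lemma 2.6(a) with $V=\Omega$ then supplies such points $\theta$ for a dense set of $p$ in a hyperplane of the stated form, and the claim follows by continuity. In general, take a $C^1$ path in $\Omega$ from a preimage of $\gamma(s)$ to a preimage of another point. The last point of the path that is mapped to $\gamma(s)$ is a limit of points of rank one, and (5) passes to the limit.

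Choose $p=\xi\gamma'(s)+\gamma''(s)/2$ and $s'=s+t$. The square root of the right side of (5) is then

$$u(s)\Big(1-\xi t-\frac{\kappa(s)^2}8t^2\Big)+O(t^3).$$

Thus at each $s\in(0,\ell)$, the function $u$ is touched from above by a smooth function $\omega$ that satisfies $\omega''+\kappa^2\omega/4=0$ at $s$.

Suppose that (4) fails, and let $b\in(0,\ell]$ be the first positive zero of $f_0$. The variable $\tau=\int ds/f_0^2$ maps $(0,b)$ onto $\mathbb R$, and

$$\frac{d^2}{d\tau^2}\Big(\frac\omega{f_0}\Big)=f_0^3\Big(\omega''+\frac{\kappa^2}4\omega\Big).$$

So, as a function of $\tau$, the continuous function $u/f_0$ is touched from above at every point by a function whose second derivative vanishes there. It is therefore concave. Being positive on all of $\mathbb R$, it is constant. Hence $u(s)\le Ms$ near $0$ for some $M$, and $0\notin\mathcal I$.

Finally, let $\theta=\gamma(0)-t\gamma'(0)$ with $t\downarrow0$. Then $P(\theta)=\gamma(s)$ with $s>0$ and $s\to0$. For small $t$ we have $\|\theta-\gamma(s)\|\ge\langle\gamma(s)-\theta,\gamma'(0)\rangle\ge s/2$. Therefore $E(\theta)\ge1/(2M)$, which contradicts the continuity of $E$ at $\gamma(0)$. ∎

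**Example 4.2.** (Circles and helices.) For constant curvature, (4) reads $\kappa\ell<2\pi$. So every circular arc, however close to a full circle, is the set of minima of a one-step loss. A piece of a helix is one exactly when its total curvature is less than $2\pi$.

### 4.1 Connection to conformal geometry

Inversions and circles appear in our proofs because the CLR has a symmetry that corridors lack.

**Proposition 4.3.** *Let $E^*(x)=\|x\|E(\iota(x))$ for $x\ne0$, and let $P^*$ be its CLR update. Then $P^*(\iota(\theta))=\iota(P(\theta))$ whenever $\theta\in\Omega$ and the vectors $\theta$, $g(\theta)$ and $P(\theta)$ are nonzero.*

*Proof.* The transformation $E\mapsto E^*$ preserves first-order contact. Since $\|x\|\,\|\iota(x)-z\|=\|z\|\,\|x-\iota(z)\|$, it sends a cone with apex $z\neq0$ to a cone with apex $\iota(z)$. Apply Lemma 2.5. ∎

In another language this symmetry is classical. In the plane, $P$ is the reflection that Ahlfors–Weill [2] and Epstein [10] associate with a conformal metric, here $E^{-2}|d\theta|$.

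The potential $\kappa^2/4$ also has a precedent. It arises from Ahlfors' Schwarzian derivative for curves [1], which Chuaqui and Gevirtz [8] used to give criteria for a curve to be simple. Chuaqui, Duren and Osgood [7] showed that, on a minimal disk in $\mathbb R^3$ satisfying a Schwarzian bound, a weighted distance to a point has at most one critical point. The sufficiency half of Theorem 4.1 is a version of their argument for arcs. The necessity half, like Theorem 3.1, goes in the opposite direction and rests on Proposition 2.9.

## 5 Conclusion

One-step convergence, the property from which the CLR was derived, does not characterize corridors. When the minima are thin, it characterizes lower envelopes of convexlike families of cones, and corridors are the case of constant slope. A one-step loss is nevertheless a corridor if its minima form a manifold without boundary or an analytic set. When the minima form an arc, a sharp spectral condition limits how much it can bend. Our results concern exact convergence from every initial point. We leave open the case of minima containing a hypersurface, and whether a loss on which the CLR almost converges in one step must be close to an envelope of cones.
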